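# SHARP WORST-CASE RATES FOR SEMIDISCRETE COST APPROXIMATION ON TRIANGLE MESHES OF BOUNDED TOTAL CURVATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidiscrete approximation of the geodesic cost $d^p(x,y)$ replaces the midpoint of $x$ and $y$ by the best of $m$ sampling points. Tenetov, Wolansky, and Kimmel used it to build a rank $m$ kernel for entropic optimal transport. They chose the points by farthest point sampling and bounded the uniform cost error on surfaces by $O(m^{-1/2})$, whereas a grid in the plane gives $O(m^{-1})$ for $p\ge2$. We ask what the true rate is on triangle meshes. Consider all closed meshes of bounded diameter and bounded total negative curvature. For $p\ge2$, we prove that the worst-case uniform error over this class has exact order $m^{-3/5}$ for farthest point sampling, and exact order $m^{-10/11}$ for the best sampling set. The second rate is attained by an explicit sampling adapted to the curvature. We also find the sharp dependence on the number of saddle vertices for $p\ge 2$, and both exponents for $1\le p<2$.

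**Key words.** optimal transport, semidiscrete approximation, low-rank kernels, polyhedral surfaces, farthest point sampling

**AMS subject classifications.** 65D18, 49Q22, 53C45

## 1. Introduction

Fast solvers for entropic optimal transport rely on cheap multiplication by the matrix $\exp(-\boldsymbol C/\varepsilon)$, where $\boldsymbol C$ is the cost matrix and the exponential is taken entrywise. One group of methods uses Euclidean structure, through Nyström approximation [3] or positive features [12]. A second group works on meshes and graphs, through heat diffusion [14] or separators [9].

A third approach, due to Tenetov, Wolansky, and Kimmel [15], needs only the distances to a set $Z$ of $m$ points of the domain $X$. It replaces the cost $d^p$, $p\ge1$, by

$$c^Z(x,y):=2^{p-1}\min_{z\in Z}\big(d(x,z)^p+d(y,z)^p\big)\ \ge\ d(x,y)^p .$$

Smoothing the minimum gives a positive kernel of rank at most $m$, so an iteration on $n$ points costs $O(mn)$. The accuracy is governed by

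$$E(Z):=\max_{x,y\in X}\big(c^Z(x,y)-d(x,y)^p\big).$$

Two estimates are known in dimension two. For farthest point sampling, [15, Proposition 4] gives $E(Z)=O(m^{-1/2})$. For a regular grid in the plane and $p\ge2$, Wolansky [17] obtains $O(m^{-1})$ by Taylor expansion at the midpoint. That expansion fails on a triangle mesh, because distance functions have unbounded second derivatives behind a *saddle vertex*, that is, a vertex whose total angle exceeds $2\pi$. In related work on the distance itself, Burghard and Klein [8] bound the error of landmark approximations by the landmark spacing. Kamousi et al. [10] show that farthest point sampling has nearly optimal multiplicative stretch on graphs with comparable edge lengths.

How much accuracy do saddle vertices cost, and how much can a better sampling recover? To our knowledge, this question has not been studied.

Let $\mathcal M(\kappa,N)$ be the class of closed meshes of diameter at most $1$ with at most $N$ saddle vertices, whose angle excesses sum to at most $\kappa$. We allow $N=\infty$ and assume nothing about the number or shape of the triangles. Define

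$$E^{\rm opt}_m:=\sup_{X\in\mathcal M(\kappa,N)}\ \inf_{|Z|\le m}E(Z),\qquad E^{\rm far}_m:=\sup_{X\in\mathcal M(\kappa,N)}\ \sup_{Z_m}E(Z_m).$$

Here $Z_m=\{z_1,\dots,z_m\}$ ranges over the farthest point samples of $X$: the point $z_1$ is arbitrary, and each later point maximizes the distance to the set of its predecessors.

**THEOREM 1.** *Fix $p\ge1$ and $\kappa>0$. The following hold for all $m\ge1$, with constants that depend only on $p$ and $\kappa$.*

(a) *If $p\ge2$ and $6\le N\le\infty$, then*
$$E^{\rm far}_m\asymp\min\{(N/m)^{2/3},\ m^{-3/5}\},\qquad E^{\rm opt}_m\asymp\min\{N^{1/4}/m,\ m^{-10/11}\}.$$

(b) *If $1\le p<2$ and $N=\infty$, then*
$$E^{\rm far}_m\asymp m^{-\min\{p/2,\,3/5\}},\qquad E^{\rm opt}_m\asymp m^{-\min\{p/2,\,10/11\}}.$$

For the quadratic cost, the rank that guarantees error $\delta$ thus drops from the $O(\delta^{-2})$ of [15] to $O(\delta^{-11/10})$, and no choice of sampling points improves this exponent on the whole class. Six saddle vertices already slow farthest point sampling to $m^{-2/3}$ in the worst case. The extremal meshes depend on $m$. The lower bounds concern the approximation $c^Z$, not arbitrary low-rank kernels.

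Section 2 collects background, and section 3 bounds the length of a detour by the curvature nearby. Section 4 treats farthest point sampling. Section 5 constructs a better sampling and proves it optimal. Section 6 completes the proof of Theorem 1 and returns to the transport problem.

## 2. Preliminaries

**2.1. Triangle meshes.** A *mesh* is a closed, connected, orientable surface glued from finitely many Euclidean triangles, with its intrinsic distance $d$. After subdivision, every mesh can be realized in $\mathbb R^3$ [7]. If $\theta(v)$ is the total angle at $v$, the negative curvature of a set $A$ is

$$\omega(A):=\sum_{v\in A}(\theta(v)-2\pi)_+ .$$

The directions at $v$ form a circle of length $\theta(v)$. Balls $B(x,r)$ are closed. The letters $c,C$ denote positive constants that depend only on $p$ and $\kappa$.

We use the standard description of shortest paths [11].

- A shortest path is straight except at saddle vertices. At each interior point its two directions are at angular distance at least $\pi$.
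- For fixed $x$, each triangle splits into finitely many semialgebraic pieces on which $d(x,\cdot)=d(x,v)+|\cdot-\hat v|$. The *root* $v$ is $x$ or a saddle vertex, and $\hat v$ is its image under an unfolding. The segment from $\hat v$ is the unfolded last leg of a shortest path from $x$.

Any continuation of a shortest path from $x$ beyond $v\ne x$ can be appended to one fixed shortest path from $x$ to $v$. By the angle condition,

$$\text{shortest paths from $x$ leave $v$ within an arc of directions of length }\omega(v). \tag{1}$$

**LEMMA 2.** *If $\omega(X)\le\kappa$ and $0<r\le R$, then every ball of radius $R$ is covered by $C(R/r)^2$ balls of radius $r$.*

Estimates of this kind underlie Shioya's compactness theorem [13]. Appendix A gives a proof by the classical method of parallel curves.

**2.2. The error at one sampling point.** For $x,y,z\in X$ put $L=d(x,y)$, and define the *detour* and the *imbalance*

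$$e:=d(x,z)+d(y,z)-L,\qquad s:=|d(x,z)-d(y,z)|\le L .$$

The error made by using $z$ is

$$\Delta:=\tfrac12\big[(L+e+s)^p+(L+e-s)^p\big]-L^p .$$

On $[0,1]$ the function $\frac12[(1+t)^p+(1-t)^p]-1$ is at most $Ct^2$, and it is at least $ct^2$ if $p>1$. Hence, on a mesh of diameter at most $1$,

$$\Delta\le C\,(L^{p-1}e+L^{p-2}s^2)\qquad\text{if } L>0\text{ and }e\le L, \tag{2}$$

$$\Delta\ge c\,(e+s^2)\qquad\text{if } p>1\text{ and }L\ge L_0, \tag{3}$$

where $L_0>0$ is any fixed absolute constant. For nearby pairs we use the trivial bound

$$\Delta\le C\,(L+d(x,z))^p. \tag{4}$$

## 3. The length of a detour

The next estimate replaces Taylor expansion. It is a local variant of Alexandrov's comparison of angles with an error controlled by curvature [1], and it needs no topological assumption.

**PROPOSITION 3.** *Let $u$ lie on a shortest path from $x$ to $y$, at distance at least $\ell>0$ from both ends. If $d(u,z)\le w$, then*

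$$e\le \frac{4w^2}{\ell}+5w\,\omega\big(B(u,2\ell)\big). \tag{5}$$

*Proof.* Moving $x$ and $y$ toward $u$ along the path does not decrease $e$, so assume $d(x,u)=d(y,u)=\ell$. We may also assume $w=d(u,z)>0$. Since $e\le2w$, we may assume $w\le\ell/2$. Let $\sigma:[0,w]\to X$ be a unit speed shortest path from $u$ to $z$, and put

$$f(t)=d(x,\sigma(t)),\qquad \tilde f(t)=d(y,\sigma(t)),\qquad B=B(u,2\ell).$$

Split $(0,w)$ at finitely many points, so that on each remaining interval $\sigma$ avoids the vertices and $f$ is given by one root and one unfolding.

*Second derivatives.* On such an interval let $(\rho,\varphi)$ be the polar coordinates of $\sigma(t)$ about the unfolded root. Then $f''=\rho\varphi'^2$ and $\rho|\varphi'|\le1$, so

$$0\le f''\le\min\{1/\rho,\ |\varphi'|\}.$$

If the root is $x$, then $\rho=f\ge\ell/2$ and $f''\le2/\ell$.

Now fix a root $v\neq x$. It lies on a path of length at most $\ell+w$ from $x$ to $\sigma(t)$. Therefore $2d(u,v)\le\ell+w+(\ell+w)$, and $v\in B$. On each interval with root $v$, either $\varphi'\equiv0$ or all the last legs are transversal to $\sigma$.

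No direction at $v$ is used by two transversal legs. Otherwise the longer leg would contain a shortest path between two points $\sigma(t)$ and $\sigma(t')$. Substituting it into $\sigma$ would give a shortest path with a corner at a flat point. By (1), the integral of $f''$ over all intervals with root $v$ is therefore at most $\omega(v)$.

*Jumps.* Take two directions at a point $q$ at angular distance at least $\pi$. Let $\alpha_\pm$ be their angular distances from a third direction, truncated at $\pi$. The three mutual distances sum to at most $\theta(q)$, so $\alpha_++\alpha_-\le\pi+\omega(q)$. Hence

$$-\cos\alpha_+-\cos\alpha_-=\cos(\pi-\alpha_+)-\cos\alpha_-\le\omega(q). \tag{6}$$

Apply this at $q=\sigma(t)$ to the two directions of $\sigma$ and the direction of a shortest path to $x$. The law of cosines in the cone at $q$ gives $f(t\pm\tau)\le f(t)-\tau\cos\alpha_\pm+o(\tau)$. Thus $f'(t+)-f'(t-)\le\omega(q)$.

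Apply (6) also at $u$, to the directions toward $x$ and $y$ and the direction of $\sigma$. This gives $f'(0+)+\tilde f'(0+)\le\omega(u)$.

Adding the contributions, we get $f'(t)\le f'(0+)+2t/\ell+2\omega(B)$ almost everywhere, and likewise for $\tilde f$. So $(f+\tilde f)'\le4t/\ell+5\omega(B)$, and integration proves (5). ∎

## 4. Farthest point sampling

**4.1. Approximation bounds.** If much curvature lies near the midpoint, we move along the path to a flatter place and accept some imbalance.

**PROPOSITION 4.** *Let $X\in\mathcal M(\kappa,N)$ with $N\ge1$, and suppose that every point of $X$ is within $\lambda\le1$ of $Z$. Then $E(Z)\le C\lambda^{\min\{p,6/5\}}$. If $p\ge2$, then also $E(Z)\le C(N\lambda^2)^{2/3}$.*

*Proof.* Pairs with $L<100\lambda$ have error at most $C\lambda^p$ by (4). For the other pairs set

$$K=\min\{N,\lfloor(L/\lambda)^{1/5}\rfloor\},\qquad h=(KL\lambda^2)^{1/3},\qquad \ell=h/K .$$

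Then $\lambda\le h\le L^{2/5}\lambda^{3/5}\le L/12$ and $\lambda^2/\ell=h^2/L$.

On a shortest path from $x$ to $y$, let $u_i$ be the point at distance $5i\ell$ past the midpoint, $0\le i\le K$. These points are at least $\ell$ from both ends, and the balls $B(u_i,2\ell)$ are disjoint. If $K=N$, one ball contains no saddle vertex. If $K<N$, one ball has $\omega\le\kappa/K$; in this case $K\ge\frac12(L/\lambda)^{1/5}$, which gives $\lambda/K\le Ch^2/L$.

Choose $z\in Z$ within $\lambda$ of the center of that ball. In both cases (5) gives $e\le Ch^2/L$. Moreover $e\le2\lambda\le L$ and $s\le10h+2\lambda\le12h$. By (2),

$$\Delta\le CL^{p-2}h^2\le C\min\{L^{p-4/3}(N\lambda^2)^{2/3},\ L^{p-6/5}\lambda^{6/5}\}.$$

Both claims follow because $\lambda\le L\le1$. ∎

If a farthest point sample $Z_m$ has covering radius $\lambda$, its points are pairwise at least $\lambda$ apart. Lemma 2 then gives

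$$\lambda\le Cm^{-1/2}. \tag{7}$$

**4.2. A matching example.** We put a row of small shortcuts into a flat torus, placed so that they do not affect the sampling.

**PROPOSITION 5.** *For $p>1$ and $6\le N\le\infty$ we have $E_m^{\rm far}\ge c\min\{(N/m)^{2/3},m^{-3/5}\}$.*

*Proof. Step 1: the mesh.* Let $a$ be the largest power of $1/8$ not exceeding $\min\{m^{-1/2},2^{-9}\}$. Let $K$ be the largest of $1,8,8^2,\dots$ not exceeding $\min\{(N-2)/4,\ a^{-1/5}\}$. Put

$$h=(Ka^2)^{1/3},\qquad \ell=h/K,\qquad g=\beta h^2,\qquad G=(2K+1)g,$$

where $\beta>0$ is a small constant depending only on $\kappa$. The numbers $a,h,\ell$ are powers of two. Since $K^5a\le1$,

$$a\le\ell\le h\le\tfrac1{16},\qquad a^2/\ell=h^2,\qquad \ell^2/h\ge a,\qquad G\le3\beta a. \tag{8}$$

Also $h^2\asymp\min\{(N/m)^{2/3},m^{-3/5}\}$, so it suffices to find an error of at least $ch^2$.

In the torus $\mathbb R^2/\mathbb Z^2$ take the squares with centers

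$$\zeta_i=(\tfrac15+i\ell,\ \tfrac25),\qquad |i|\le K,$$

whose diagonals are horizontal and vertical and have length $a/50$. Replace each square by the rhombus with the same sides and with horizontal diagonal shorter by $g$. Call the resulting mesh $X$.

Each rhombus creates two saddle vertices, of excess $O(g/a)$. For small $\beta$, (8) gives $\omega(X)\le\kappa$. Identify each rhombus affinely with its square, and call lengths in the original torus *flat*. For small $\beta$, lengths and flat lengths differ by a factor of at most $1.1$. In particular $X\in\mathcal M(\kappa,N)$.

A shortest path meets each rhombus in at most one segment. Indeed, an excursion between two points of one rhombus is too short to reach another. It would thus be a short flat segment outside a square with both ends on that square, which is impossible. The affine map to the square contracts vertical components and adds at most $g$ to the horizontal extent of a segment. So every shortest path satisfies

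$$\text{flat length}\ \le\ \text{length}+g\cdot(\text{number of rhombi met}). \tag{9}$$

*Step 2: the sample.* Let $\Lambda_0=\mathbb Z^2$, and obtain the square lattice $\Lambda_{j+1}$ by adding to $\Lambda_j$ the centers of its squares. We use the same symbols for the images in $X$. Fix $j$ with $\Lambda_{j+1}\subset a\mathbb Z^2$, and let $r=2^{-(j+1)/2}$ be the spacing of $\Lambda_{j+1}$. We claim:

(i) distinct points of $\Lambda_{j+1}$ are at distance at least $r$ in $X$;

(ii) every point outside $\Lambda_{j+1}$ is at distance less than $r$ from $\Lambda_j$.

Let $\rho\ge a$ be the power of two in $[r/\sqrt2,r]$. The *edges* of $\Lambda_{j+1}$, that is, the segments joining nearest neighbors, lie on lines where one of $x_1$, $x_2$, $x_1\pm x_2$ belongs to $\rho\mathbb Z$.

At $\zeta_0$ these four functions equal $\frac15,\frac25,\frac35,-\frac15$. Each of these numbers is at least $2^{-k}/5$ from $2^{-k}\mathbb Z$, for every $k\ge0$. Passing to $\zeta_i$ shifts the values by multiples of $\ell$ of size at most $h$. Their distance from $\rho\mathbb Z$ is therefore at least $\rho/5$ if $\rho\le\ell$, at least $\ell/5$ if $\rho\ge\ell$, and at least $\rho/10$ if $\rho\ge10h$.

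Consequently the flat distance $w$ between the rhombi and the edges is at least $\ell/20$ when $\ell<\rho<10h$, and at least $\rho/20$ otherwise. By (8), a path that joins the ends of an edge in the plane and meets a lifted rhombus has flat length at least

$$\sqrt{r^2+4w^2}\ \ge\ r+\min\{w,w^2/r\}\ \ge\ r+c_0a, \tag{10}$$

where $c_0>0$ is absolute.

Suppose that (i) fails. The corresponding shortest path must meet a rhombus, and by (9) its flat length is less than $r+3\beta a<\sqrt2\,r$. Its lift therefore joins the ends of an edge. This contradicts (10) once $3\beta<c_0$.

For (ii), take a square of $\Lambda_j$ containing the point. Use axes through its center parallel to its sides, oriented so that the point is $(\xi_1,\xi_2)$ with $0\le\xi_2\le\xi_1$ and $\xi_1>0$. Go straight to $(\xi_1,\xi_1)$, and then along the diagonal to the corner. The second part lies in an edge of $\Lambda_{j+1}$ and so misses the rhombi. The total length is at most $1.1\xi_1+r-\sqrt2\,\xi_1<r$.

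By (i) and (ii), farthest point sampling started at $0$ exhausts $\Lambda_1$, then $\Lambda_2$, and so on up to $a\mathbb Z^2$, however ties are broken. As $m\le a^{-2}$, we get $Z_m\subset a\mathbb Z^2$.

*Step 3: the error.* Let $x=\zeta_0-(\frac18,0)$ and $y=\zeta_0+(\frac18,0)$. The horizontal path and (9) show that $L=\frac14-G$. Fix $z\in a\mathbb Z^2$. Its flat vertical distance from every rhombus is at least $a/6$. By (3) it suffices to prove $e+s^2\ge ch^2$, so assume $e<g$.

Join $x$ to $z$ and $z$ to $y$ by shortest paths. If both met one rhombus, at points $P$ and $Q$, we would have

$$e\ge d(P,z)+d(z,Q)-d(P,Q)>a/4>g .$$

So each rhombus is met by at most one of them. If $k$ rhombi are met in total, (9) bounds the flat length of the broken path by $\frac14-G+e+kg$. This flat length is at least $\frac14$, and $e<g$. Hence every rhombus is met, and the flat length is at most $\frac14+e$.

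Lift the broken path to the plane, starting at $x$. It is so short that it ends at $y$ and meets the squares at the points $\zeta_i$ themselves, not their translates.

If $z$ is horizontally within $h$ of $\zeta_0$, the path contains a point of a square whose offset from $z$ is at most $\ell$ horizontally and at least $a/6$ vertically. Then

$$e\ge\sqrt{\ell^2+a^2/36}-\ell\ge ca^2/\ell=ch^2 .$$

Otherwise, say $z$ lies more than $h$ to the right of $\zeta_0$. Then $d(x,z)\ge\frac18+h-G$ by (9), and

$$s\ge2d(x,z)-L-e\ge2h-G-e\ge h .$$

The case where $z$ lies to the left is symmetric. ∎

## 5. Sampling adapted to the curvature

**5.1. Construction of the sampling set.** By (2) and (5), near saddle vertices a displacement across a path can cost more than a displacement along it. We therefore sample densely on a sparse family of circles. This borrows the idea of portals [4, 16]; related placements of Steiner points appear in [2].

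**LEMMA 6.** *Let $\omega(X)\le\kappa$, $o\in X$, and $0<w\le h$. There is a set $W(o,h,w)$ of at most $Ch/w$ points such that every shortest path of length $5h$ starting in $B(o,h)$ passes within $w$ of this set.*

*Proof.* Cover $B(o,4h)$ by $C(h/w)^2$ balls of radius $w$. For $0\le i\le\lfloor h/w\rfloor$, collect the centers $z$ with $|d(o,z)-h-3iw|\le w$. These groups are disjoint, so one of them has at most $Ch/w$ points. The path ends at distance at least $4h$ from $o$, so it meets the corresponding circle $d(o,\cdot)=h+3iw$. A center within $w$ of the meeting point belongs to that group. ∎

**Algorithm 1** Sampling adapted to the curvature.

> **function** ADAPTED-SAMPLING$(X,h,\eta)$
> &emsp; $A\leftarrow$ a maximal $h$-separated subset of $X$
> &emsp; $Z\leftarrow A$
> &emsp; **for** $o\in A$ **do**
> &emsp;&emsp; $w\leftarrow h$
> &emsp;&emsp; **while** $w\cdot\omega\big(B(o,6h+2w^2/\eta)\big)>\eta$ **do** $w\leftarrow w/2$
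> &emsp;&emsp; $Z\leftarrow Z\cup W(o,h,w)$
> &emsp; **return** $Z$

The inner loop stops at the latest when $w\le\eta/\kappa$. Denote the final value by $w(o)$.

**5.2. Accuracy and size of the sampling set.**

**PROPOSITION 7.** *Let $X\in\mathcal M(\kappa,N)$ with $N\ge1$, and let $0<h^2\le\eta\le h\le1$. The output of Algorithm 1 satisfies*

$$|Z|\le C\big(h^{-2}+h^{-1}\min\{\eta^{-3/5},\,N^{1/4}\eta^{-1/2}\}\big). \tag{11}$$

*For every pair with $L\ge20h$, some $z\in Z$ has $\Delta\le C(L^{p-1}\eta+L^{p-2}h^2)$.*

*Proof.* Fix a shortest path from $x$ to $y$. Choose $o\in A$ within $h$ of its midpoint, and let $w=w(o)$. By Lemma 6 there is a point $u$ on the path, within $5h$ of the midpoint, and a point $z\in Z$ with $d(u,z)\le w$.

Apply (5) with $\ell=\min\{w^2/\eta,\ L/4\}$. Since $B(u,2\ell)\subset B(o,6h+2w^2/\eta)$, the stopping rule gives $e\le9\eta+16h^2/L$. Also $e\le2h\le L$ and $s\le12h$. The error bound follows from (2).

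To count the points, let $H(w)$ be the set of $o\in A$ for which the condition of the while loop holds at $w$. Put $R=6h+2w^2/\eta$. By Lemma 2, $|A|\le Ch^{-2}$, and each point of $X$ lies in at most $C(R/h)^2$ of the balls $B(o,R)$. For $o\in H(w)$ this ball has $\omega>\eta/w$, and in particular it contains a saddle vertex. Hence

$$|H(w)|\le C(R/h)^2\min\{w/\eta,\ N\}.$$

Set $w_0=\max\{\eta^{3/5},\ \eta^{1/2}N^{-1/4}\}$. The centers with $w(o)=h$ or $w(o)\ge w_0$ contribute at most $C(h^{-2}+(hw_0)^{-1})$ points. Every other center lies in $H(2w(o))$. These centers contribute at most $C\sum (h/w)|H(w)|$, summed over $w=2^{-i}h<2w_0$ with $i\ge0$.

Each term with $w^2\le\eta h$ is at most $Ch/\eta$, and at most $C\log(2+h/\eta)$ terms are nonzero. Since $h/\eta\le1/h$, their sum is at most $Ch^{-2}$.

Each term with $w^2>\eta h$ is at most $Ch^{-1}\min\{w^4/\eta^3,\ Nw^3/\eta^2\}$. Summing the geometric series bounds their total by

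$$Ch^{-1}\min\{w_0^4/\eta^3,\ Nw_0^3/\eta^2\}\le C(hw_0)^{-1}.$$

This proves (11). ∎

**COROLLARY 8.** *Let $X\in\mathcal M(\kappa,N)$ with $N\ge1$, and let $0<\delta\le1$. There is a set $Z$ with $E(Z)\le C\delta$ and*

$$|Z|\le C\min\{\delta^{-11/10},N^{1/4}\delta^{-1}\}\quad(p\ge2),\qquad |Z|\le C(\delta^{-2/p}+\delta^{-11/10})\quad(1\le p<2).$$

*Proof.* For $p\ge2$ take $h=\sqrt\delta$ and $\eta=\delta$. Pairs with $L<20h$ are handled by (4), because $A\subset Z$.

For $p<2$ put $r=\delta^{1/p}$. For each $\rho=2^ir\le1$, $i\ge0$, run the algorithm with

$$h=(\delta\rho^{2-p})^{1/2}\le\rho,\qquad \eta=h^2/\rho,$$

and let $Z$ be the union of the outputs. The run at scale $\rho$ gives error at most $C\delta$ for $20\rho\le L\le40\rho$. The run at $\rho=r$ has $h=r$ and handles $L<20r$ by (4). By (11),

$$|Z|\le C\sum_\rho\Big(r^{-2}(r/\rho)^{2-p}+\delta^{-11/10}\rho^{(11p-16)/10}\Big).$$

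The first terms sum to $O(r^{-2})$. The second terms sum to $O(\delta^{-11/10})$ if $p>16/11$. Otherwise each is at most $r^{-8/5}$, and they sum to $O(r^{-8/5}\log(2/r))=O(r^{-2})$. ∎

**5.3. A lower bound for every sampling set.** A single saddle vertex forces a fine sampling in all directions around it. We spread the available curvature over many such vertices.

**PROPOSITION 9.** *For $p>1$ and $2\le N\le\infty$ we have $E^{\rm opt}_m\ge c\min\{N^{1/4}/m,\ m^{-10/11}\}$.*

*Proof. Step 1: the mesh.* Put

$$K=\lfloor\min\{N/2,\ m^{4/11}\}\rfloor,\qquad \alpha=\frac{\min\{\kappa,1\}}{2K},\qquad \ell=\frac1{6\sqrt K},\qquad \delta=\frac{\beta K^{1/4}}m .$$

Since $\delta\le\beta K^{-5/2}$, we can fix $\beta<1/60$, depending only on $\kappa$, so that

$$\sqrt\delta\le\ell,\qquad \psi_0:=2\sqrt{\delta/\ell}\le\alpha/2 . \tag{12}$$

Choose $v_1,\dots,v_K\in[-1,1]^2$ with distinct abscissae and mutual distances at least $K^{-1/2}$; a slightly perturbed grid will do. Cut the square $[-3,3]^2$ vertically from each $v_i$ to the top side. Between the two lips of each cut insert a Euclidean kite with angle $\alpha$ at $v_i$ and right angles at the upper ends of the lips.

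We obtain a polyhedral disk $P$ with boundary angles at most $\pi$. Its interior is flat except for the angles $2\pi+\alpha$ at the points $v_i$. Therefore $P$ is a CAT(0) space [5, Chapter II.5]. In particular, local geodesics are shortest paths, and the Euclidean law of cosines is a lower bound for the side opposite a given angle.

Collapse each kite onto its cut, preserving the distance to $v_i$ truncated at the length of the cut. This defines a 1-Lipschitz map from $P$ to the square that sends boundary to boundary. So in $P$ the points $v_i$ are at least $6\ell$ apart and at least $2$ from $\partial P$.

Let $X$ consist of two copies of $P$ glued along their boundaries. It has $2K\le N$ saddle vertices and $\omega(X)\le\kappa$. Its diameter is bounded by an absolute constant, since every point is within bounded distance of the bottom side. We rescale at the end. Folding $X$ onto $P$ is 1-Lipschitz, so $P$ is isometrically embedded in $X$. For pairs in $P$ we may thus assume that all sampling points lie in $P$.

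*Step 2: test pairs.* Fix $v=v_i$, a direction $\xi$ at $v$, and $t\in[\ell,2\ell]$. Draw a geodesic of length $1+t$ from $v$ in direction $\xi$, ending at $y$. Draw one of length $1-t$ in the direction at angular distance $\pi+\alpha/2$ from $\xi$, ending at $x$. Both exist because geodesics extend through interior points. Together they form a shortest path of length $2$, whose midpoint $u$ is at distance $t$ from $v$.

Say that $z\in P$ *serves* this pair if

$$2d(x,z)^2+2d(y,z)^2-4=4e+e^2+s^2\le\delta. \tag{13}$$

Suppose that it does. By the CAT(0) midpoint inequality, the left side of (13) is at least $4d(u,z)^2$. Thus $r:=d(v,z)$ satisfies

$$|r-t|\le d(u,z)\le\sqrt\delta/2,\qquad \ell/2\le r\le5\ell/2 . \tag{14}$$

Let $\psi$ be the angular distance at $v$ between $\xi$ and the direction to $z$. Then $\psi\le\pi/2$, since otherwise $d(u,z)\ge t$. The law of cosines inequality at $v$ gives

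$$d(y,z)\ge1+t-r\cos\psi,\qquad d(x,z)\ge1-t+r\cos\big((\psi-\alpha/2)_+\big).$$

As the sine is increasing on $[0,\pi/2]$, it follows that

$$\delta/4\ge e\ge r\big(1-\cos\min\{\psi,\alpha/2\}\big)\ge\frac\ell6\min\{\psi,\alpha/2\}^2 .$$

So $\min\{\psi,\alpha/2\}<\psi_0$, and (12) forces

$$\psi<\psi_0. \tag{15}$$

*Step 3: counting.* At each $v_i$ take at least $\ell/(2\sqrt\delta)$ values of $t$ spaced $2\sqrt\delta$ apart, and at least $1/\psi_0$ directions pairwise at least $2\psi_0$ apart. By (14) and (15), no point serves two of the resulting pairs, whether they belong to the same vertex or to different ones. Their number is at least

$$K\cdot\frac{\ell}{2\sqrt\delta}\cdot\frac1{\psi_0}=\frac{K\ell^{3/2}}{4\delta}\ge\frac{K^{1/4}}{60\,\delta}>m .$$

For any $m$ sampling points, some pair is therefore not served, and $e+s^2\ge c\delta$ at each of these points. Rescale $X$ to diameter $1$ and apply (3). The claim follows because $\delta\asymp\min\{N^{1/4},m^{1/11}\}/m$. ∎

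## 6. The rank of the decomposition

*Proof of Theorem 1.* The upper bounds for $E_m^{\rm far}$ follow from Proposition 4 and (7). Those for $E_m^{\rm opt}$ follow by solving for $\delta$ in Corollary 8; for bounded $m$ they are trivial, since $E(Z)\le2^p$.

Propositions 5 and 9 give the lower bounds in (a). For $p>1$ they also give the lower bounds $cm^{-3/5}$ and $cm^{-10/11}$ in (b). Finally, on the flat unit torus some point $x$ is at distance at least $cm^{-1/2}$ from any given $m$ points. Taking $y=x$ yields $E(Z)\ge cm^{-p/2}$ for every $p\ge1$, which completes (b). ∎

Now let $X_n=\{x_1,\dots,x_n\}\subset X$ and $Z=\{z_1,\dots,z_m\}$. The kernel of [15] is

$$\boldsymbol R\boldsymbol R^t=\exp(-\boldsymbol C^{Z,\varepsilon}/\varepsilon),\qquad r_{ik}=\exp\big(-2^{p-1}d(x_i,z_k)^p/\varepsilon\big).$$

The entries of $\boldsymbol C^{Z,\varepsilon}$ lie between $c^Z-\varepsilon\ln m$ and $c^Z$. Replacing the true kernel by $\boldsymbol R\boldsymbol R^t$ thus changes the regularized transport value by at most $\max\{E(Z),\varepsilon\ln m\}$, for all probability marginals. For two point masses at a pair that attains $E(Z)$, the change is at least $E(Z)-\varepsilon\ln m$.

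Suppose that $p\ge2$ and $\varepsilon\ln m\le\delta$. The ranks that guarantee accuracy $\delta$ for all $X\in\mathcal M(\kappa,\infty)$, all $X_n$, and all marginals are then as follows.

| Sampling | Rank |
|---|---|
| Farthest point sampling, estimate of [15] | $O(\delta^{-2})$ |
| Farthest point sampling, exact worst case | $\Theta(\delta^{-5/3})$ |
| Best sampling, attained by Algorithm 1 | $\Theta(\delta^{-11/10})$ |

*Remarks.*

1. In [15] the farthest points are selected from $X_n$. The upper bounds for farthest point sampling persist if every point of $X$ is within $Cm^{-1/2}$ of $X_n$. The example of Proposition 5 persists if $X_n$ contains $a\mathbb Z^2$ and the test pair.
2. The test pairs in Propositions 5 and 9 are at distance bounded below by an absolute constant. Storing short distances exactly, as in the thresholding step of [15], does not remove these lower bounds.
3. Algorithm 1 may choose points outside $X_n$. The test points can be made mesh vertices by subdivision, but most vertices are then flat. We claim no lower bound for meshes in which every vertex is curved and only pairs of vertices are tested.

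## 7. Conclusions

We determined the worst-case accuracy of the semidiscrete cost on closed meshes of bounded diameter and bounded total negative curvature. For $p\ge2$, farthest point sampling converges at the rate $m^{-3/5}$, faster than was known but far from optimal. Sampling on circles, with spacing set by the nearby negative curvature, gives $m^{-10/11}$ and leaves the low-rank iteration unchanged. The remaining gap to the planar rate $m^{-1}$ is forced by about $m^{4/11}$ weak saddle vertices, and no choice of sampling points closes it.

## Appendix A. Covering numbers

*Proof of Lemma 2.* Let $f=d(x,\cdot)$, where $x$ is the center of the ball. Since $f$ is piecewise semialgebraic, for all but finitely many $t$ the set $\{f=t\}$ is a finite disjoint union of simple closed curves separating $\{f<t\}$ from $\{f>t\}$. Call such $t$ regular.

The curves consist of circular arcs of radius at most $t$ about unfolded roots. A direction at a root determines at most one point of the level set. By (1), the total length of the curves is at most $(2\pi+\kappa)t$.

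By the Gauss–Bonnet theorem, $\chi(X)\ge-\kappa/2\pi$, and the total positive curvature is at most $4\pi+\kappa$. Suppose that there are $k$ curves, and that $k_0$ of them bound disk components of $\{f\ge t\}$. The set $\{f\le t\}$ is connected, so $\chi(X)\le2-k+k_0$. Hence all but $C$ of the curves bound a disk component $U$ of positive curvature at most $\pi$.

Alexandrov's isoperimetric inequality [6, Chapter 1] states that a disk of positive curvature $\omega^+$ satisfies

$$\text{perimeter}^2\ge2(2\pi-\omega^+)\cdot\text{area}.$$

For regular $\tau\ge t$, the components of $U\cap\{f\ge\tau\}$ are disks, because $\{f<\tau\}$ is connected. Let $F(\tau)$ be their total area. The coarea formula and the isoperimetric inequality give $-F'\ge\sqrt{2\pi F}$ almost everywhere. Integrating,

$$\max_Uf-t\le\sqrt{2F(t)/\pi}\le\operatorname{length}(\partial U)/\pi .$$

Call a curve *deep* if it borders a component of $\{f\ge t\}$ on which $f$ reaches $t+r$. We have shown that all but $C$ deep curves have length at least $\pi r$. By the bound on the total length, the deep curves are covered by $C(1+t/r)$ balls of radius $r$.

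Choose a regular $t_j\in(jr,(j+1)r)$ for each integer $0\le j\le R/r$. If $2r\le f(q)\le R$, then $t_j+r\le f(q)\le t_j+3r$ for some $j$. A shortest path from $x$ to $q$ crosses a deep curve at level $t_j$, within $3r$ of $q$. The remaining points lie in $B(x,2r)$. Thus $B(x,R)$ is covered by $C(R/r)^2$ balls of radius $4r$. Replacing $r$ by $r/4$ finishes the proof. ∎
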